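# Adaptive sensing and best k-term approximation in unconditional norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore asked how many linear measurements of $x\in\mathbb R^N$ are needed to recover it, in a given norm, to the accuracy of its best $k$-term approximation. They treated $\ell_p$ norms, and later general results require a norm that can be estimated from a short linear sketch. We consider unconditional norms, with no symmetry assumption. We prove that in every such norm of cotype 2, $O(k\log^4N)$ randomized and adaptively chosen measurements suffice, for each $x$ with high probability. The implied constant depends only on the unconditionality and cotype constants and on the probability of failure. Adaptivity is essential: for non-adaptive random measurements, the worst case over these norms is $k^2$, up to a logarithmic factor. With $O(k\log^6N)$ adaptive measurements we also prove a mixed-norm estimate, in which only the norm measuring compressibility has cotype 2 and the error is taken in any unconditional norm. Consequently, for two unconditional norms of which at least one has cotype 2, the optimal error of adaptive randomized recovery of the unit ball of one in the other is the best $n$-term approximation error, up to constants in the error and logarithmic factors in $n$. The cotype condition is sharp on the scale of powers of $N$.

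**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality in probability, adaptive measurements, unconditional bases, cotype.

**AMS Subject Classification:** 41A46, 46B42, 65Y20, 94A12

## 1 Introduction

A signal $x\in\mathbb R^N$, given by its coefficients in a suitable basis, is commonly compressed by keeping $k$ of them. In a norm $X$, the smallest error that this can produce is

$$\sigma_k(x)_X:=\inf\{\|x-z\|_X:\ \#\operatorname{supp}z\le k\}.\tag{1.1}$$

Selecting these coefficients seems to require knowing all $N$ of them. Compressed sensing [5, 12] shows that far fewer linear measurements may be enough. Cohen, Dahmen and DeVore [8] asked, for a given norm $X$, how many measurements allow one to compute an $x^*$ with

$$\|x-x^*\|_X\le C_0\,\sigma_k(x)_X,\tag{1.2}$$

a property they called *instance optimality*. For a single matrix serving all $x$, they found that order $k\log(N/k)$ measurements suffice in $\ell_1$, whereas order $N$ are needed in $\ell_2$. They also showed that order $k\log(N/k)$ random measurements suffice in $\ell_2$ if (1.2) is only required for each $x$ with high probability.

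The coefficient norms of approximation theory are rarely $\ell_p$ norms. Wavelet expansions, for example, lead to weighted and mixed norms in which the best $k$ coefficients are not the $k$ largest. What these norms share is unconditionality. Up to the unconditionality constant, they are *lattice norms*: $|x|\le|z|$ coordinatewise implies $\|x\|_X\le\|z\|_X$. We address the following question.

*For which lattice norms can about $k$ linear measurements do as well as best $k$-term approximation?*

We allow the most general linear measurements. An *adaptive scheme* with $n$ measurements chooses $\varphi_1,\dots,\varphi_n\in\mathbb R^N$ in succession, each depending on a random seed and on the earlier answers $\langle\varphi_i,x\rangle$, and then returns $x^*$. All maps involved are assumed measurable. The measurements are *fixed* if they depend only on the seed. The scheme is *instance optimal in probability* of order $k$ if, for each $x$, (1.2) holds with probability at least $2/3$.

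Backurs, Indyk, Price, Razenshteyn and Woodruff [4] obtained recovery from fixed measurements in any norm that has a short linear sketch. This is a strong assumption: sketches of constant size and distortion force an embedding into $\ell_p$, $p<1$ [2]. Adaptive schemes have been studied for $\ell_p$ norms, where they replace $\log N$ by $\log\log N$ [15, 22, 18, 19]. Heinrich [14] found polynomial gains from adaptivity for mixed-norm classes when the measurements are individual coordinates. For general convex classes, the adaptive randomized error is known to lie between Bernstein and Gelfand widths, which can differ by a power of $n$; see [17].

Our answer is expressed through the *2-concavity constant* $D(X)$, the least $D$ such that

$$\sum_i\|x^i\|_X^2\le D^2\Big\|\Big(\sum_i|x^i|^2\Big)^{1/2}\Big\|_X^2\tag{1.3}$$

for all finite families of vectors. Operations on vectors are always taken coordinatewise. The constant $D(X)$ is bounded in terms of the cotype 2 constant of $X$, and conversely [20, §1.f]. It equals 1 for any norm built by iterating weighted $\ell_p$ norms with exponents in $[1,2]$, to any depth and with arbitrary overlaps. This includes the Besov and Triebel–Lizorkin coefficient norms with $1\le p,q\le2$, of isotropic or mixed smoothness, in any dimension.

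We prove in §4 that, for every lattice norm, $CD(X)^2\varepsilon^{-2}k\log^4N$ adaptive measurements give (1.2) in probability with $C_0=1+\varepsilon$.

In §5 we treat two lattice norms $X$ and $Y$. Write $U(Y)$ for the unit ball of $Y$, and $\sigma_k(K)_X:=\sup_{x\in K}\sigma_k(x)_X$. We show that $CD(Y)^2\varepsilon^{-2}k\log^6N$ adaptive measurements give, in probability,

$$\|x-x^*\|_X\le(1+\varepsilon)\,\sigma_k(U(Y))_X\,\sigma_k(x)_Y.\tag{1.4}$$

No cotype assumption is made on $X$. For $X=\ell_p$ and $Y=\ell_q$ with $q\le p$, one has $\sigma_k(U(Y))_X\le k^{1/p-1/q}$, so (1.4) is the general form of the mixed-norm estimates in [8, §8]. Together with a lower bound proved in §2, these results determine the performance of adaptive schemes on $U(Y)$ in the norm $X$, up to constants in the error and logarithmic factors in $n$, whenever $D(X)$ or $D(Y)$ is bounded.

Both results rest on a sampling procedure constructed in §3. It repeatedly samples coordinates, and raises the sampling rate of each according to its marginal effect on a concave function of the squared sample. Concavity keeps the samples small. The triangle inequality then shows that the coordinates whose rates fail to grow can be neglected.

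The last two sections show that the hypotheses are needed. In §6 we prove that fixed random measurements can require order $k^2$ even when $D(X)=1$, and that this is the worst case up to a logarithm. In §7 we characterize the Banach spaces in which all unconditional systems admit recovery from $kN^{o(1)}$ adaptive measurements.

We count exact measurements and disregard the cost of computation. We have not optimized the logarithmic factors, and we do not determine the best $n$ for an individual norm with large $D(X)$. Throughout, $1\le k<N$, $n\ge1$, $0<\varepsilon\le1$, and $C,c$ denote positive absolute constants.

## 2 Lattice norms and performance over classes

We write $x_T$ for the vector equal to $x$ on $T$ and zero elsewhere. In a lattice norm, $\sigma_k(x)_X=\min_{\#T\le k}\|x_{T^c}\|_X$. If $D(X)=1$, then $v\mapsto\|\sqrt v\|_X^2$ is homogeneous and superadditive on $\mathbb R^N_+$, hence concave. A standard renorming (cf. [20, §1.d]) reduces matters to this case.

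**Lemma 2.1** *For every lattice norm $X$ there is a lattice norm $X_0$ with $D(X_0)=1$ and $\|x\|_X\le\|x\|_{X_0}\le D(X)\|x\|_X$.*

**Proof:** Let $\|x\|_{X_0}$ be the supremum of $(\sum_i\|t^ix\|_X^2)^{1/2}$ over finite families with $\sum_i|t^i|^2=(1,\dots,1)$. This is a supremum of lattice norms, and it satisfies the stated bounds. Moreover, $\|\sqrt v\|_{X_0}^2$ is the supremum of $\sum_i\|\sqrt{v^i}\|_X^2$ over nonnegative decompositions $v=\sum_iv^i$, so it is superadditive. □

We shall use concavity through the next inequality.

**Lemma 2.2** *If $f$ is concave on $\mathbb R^N_+$, $v\ge0$ and $c_j\ge0$, then*

$$f\Big(v+\sum_jc_jv_je_j\Big)\le f(v)+\sum_jc_j\big(f(v)-f(v-v_je_j)\big).\tag{2.1}$$

**Proof:** The point $v$ is the average of $v+\sum_jc_jv_je_j$, with weight 1, and the points $v-v_je_j$, with weights $c_j$. □

For $K\subset\mathbb R^N$, let $E_n^{\rm ad}(K)_X$ be the infimum of all $\rho$ for which some adaptive scheme with $n$ measurements satisfies $P(\|x-x^*\|_X\le\rho)\ge2/3$ for each $x\in K$. Call $K$ *solid* if $x\in K$ and $|z|\le|x|$ imply $z\in K$. On solid classes no scheme can do much better than $n$-term approximation. The proof uses Gaussian measures, as is customary for such bounds [13].

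**Theorem 2.3** *If $K$ is solid and $X$ is a lattice norm, then $E_n^{\rm ad}(K)_X\ge10^{-4}\sigma_{2n}(K)_X$.*

**Proof:** Take a scheme with error $\rho$ and fix $x\in K$. Run the scheme on $\xi x$, where $\xi$ is uniform in $[-1,1]^N$, and let $\Omega$ be the event of success. For $j\in\operatorname{supp}x$, let $\xi_j^*$ be the point of $[-1,1]$ nearest to $x_j^*/x_j$, and put $a_j:=\mathbb E(|\xi_j-\xi_j^*|\mathbf 1_\Omega)$. By convexity, $\|ax\|_X\le\rho$. It suffices to show that fewer than $2n$ of the $a_j$ are below $c:=10^{-4}$.

Suppose that $a_j<c$ on a set $I$ of $2n$ indices. Markov's inequality and $|\xi_j-\xi^*_j|\le2$ give

$$P\Big(\sum_{j\in I}|\xi_j-\xi_j^*|^2\le12cn\Big)\ge\frac13.\tag{2.2}$$

Fix the seed and $\xi_{I^c}$, and suppose for a moment that $\xi_I$ is standard Gaussian. Conditionally on the answers, its projection onto an $n$-dimensional subspace of $\mathbb R^I$ orthogonal to the measurements is still standard Gaussian. A ball of radius $t$ in $\mathbb R^n$ has Gaussian measure at most $(et^2/n)^{n/2}$. The event in (2.2) therefore has probability at most $(12ec)^{n/2}$.

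The uniform density on $[-1,1]^I$ is at most $(\pi e/2)^n$ times the Gaussian density. Since $(\pi e/2)\sqrt{12ec}<1/3$, this contradicts (2.2). □

Taking for $K$ the set of $k$-sparse vectors, we see that instance optimality of order $k$ requires $n\ge k/2$.

## 3 Sampling guided by a concave function

Our schemes are built from one operation. A *threshold query* specifies $\theta\in[0,\infty]^N$ and returns the indices $j$ with $x_j^2\ge\theta_j$, together with the values $x_j$. We say that these coordinates are *read*. The *price* of the query is

$$1+\sum_j\min\{1,x_j^2/\theta_j\},\tag{3.1}$$

where a term with $\theta_j=0$ counts as 1. In particular, a prescribed set $\Lambda$ can be read at price $1+\#\Lambda$. Queries are implemented by the hashing method of [6].

**Lemma 3.1** *Let $0<\beta<1/2$. There is an adaptive procedure that, with probability at least $1-\beta$, answers a threshold query of price $M$ using at most $CM\log(N/\beta)$ measurements. It does not need to know $M$.*

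**Proof:** Measure the coordinates with $\theta_j=0$ directly and set $z_j:=0$ for them. For the others set $z_j:=x_j/\sqrt{\theta_j}$.

For $b=1,2,4,\dots$, repeat the following $\nu$ times: assign the indices independently and uniformly to $b$ buckets, give them independent random signs, and measure the signed sum of the $z_j$ in each bucket. Call $j$ a candidate if its bucket sum has modulus at least 1 in at least $\nu/3$ repetitions. Stop at the first $b$ with at most $b$ candidates, and measure those coordinates. This happens at the latest when $b\ge N$.

If $|z_j|\ge1$, then by symmetry its bucket sum has modulus at least 1 with probability at least $1/2$, whatever $b$ is. If $|z_j|\le1/2$, Chebyshev's inequality bounds this probability by

$$\frac1b\,\#\{i:|z_i|\ge1\}+\frac4b\sum_{|z_i|<1}z_i^2\le\frac{4M}b,$$

which is at most $1/6$ for $b\ge24M$. Take $\nu=\lceil C\log(N/\beta)\rceil$ and apply Hoeffding's inequality to all $j$ and $b$. With probability at least $1-\beta$, every $j$ with $|z_j|\ge1$ is always a candidate, and for $b\ge24M$ every candidate has $|z_j|>1/2$. At most $4M$ indices have this last property, so the procedure stops with $b<48M$. □

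We now describe the sampling procedure. Let $G:\mathbb R^N_+\to\mathbb R$ be continuous, concave and nondecreasing in each variable. Put

$$u:=x^2,\qquad\delta:=1/64,\qquad\gamma:=\delta/32,\qquad r:=\lceil200\,\delta^{-1}\log N\rceil.$$

Since $u_j$ is unknown, the procedure maintains for each $j$ a *rate function* $\alpha_j(\cdot):[0,\infty)\to[1/N,1]$, which prescribes a sampling rate for every possible value of $u_j$. Initially it is the constant $1/N$. There are $r$ stages, each consisting of four steps.

(i) Draw $\tau$ uniformly from $[1/2,1]$ and $\xi_1,\dots,\xi_N$ uniformly from $[0,1]$, all independently. Read every $j$ with $\xi_j\le\alpha_j(u_j)$.

(ii) Form the sample

$$R:=\{j:\xi_j\le\tau\alpha_j(u_j)\},\qquad\hat u:=\sum_{j\in R}\frac{u_j}{\alpha_j(u_j)}\,e_j.$$

(iii) Optionally, read further coordinates.

(iv) Let $\hat u^j$ be $\hat u$ with its $j$-th entry set to zero. For $v\ge0$ define

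$$d_j(v):=G\Big(\hat u^j+\frac v{\alpha_j(v)}e_j\Big)-G(\hat u^j),$$

and replace the rate function by

$$\alpha_j^{\rm new}(v):=\min\Big\{1,\ \frac\gamma N+\alpha_j(v)\Big(1-\gamma+\frac{d_j(v)}\delta\Big)\Big\}.\tag{3.2}$$

We abbreviate $\alpha_j:=\alpha_j(u_j)$ and $d_j:=d_j(u_j)$. Let $P_t$ and $\mathbb E_t$ denote probability and expectation conditional on the stages before $t$ and on the value of $\tau$ at stage $t$. Under $P_t$ the events $\{j\in R\}$ are independent with probabilities $\tau\alpha_j$, and $d_j$ depends only on $R\setminus\{j\}$.

**Lemma 3.2** *Step (i) is a threshold query. If $G(u)-G(0)\le m$ with $m\ge1$, the expected total price of these $r$ queries is at most $Cm\log^2N$.*

**Proof:** We first check that the rate functions remain continuous, concave and nondecreasing. The function $\phi(s):=G(\hat u^j+se_j)-G(\hat u^j)$ has these properties and vanishes at zero. Hence $a\phi(v/a)$ is jointly concave in $(a,v)$ and nondecreasing in both variables. It follows that $\alpha_j(v)d_j(v)$ is continuous, concave and nondecreasing, and so is (3.2). The values in (3.2) also remain in $[1/N,1]$.

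Step (i) is thus the query with $\theta_j:=\inf\{v:\alpha_j(v)\ge\xi_j\}$. Concavity gives $\alpha_j(u_j/s)\le\alpha_j/s$ for $0<s\le1$. The expected $j$-th term of (3.1) is therefore

$$\int_0^1\alpha_j(u_j/s)\,ds\le\int_0^1\min\{1,\alpha_j/s\}\,ds\le\alpha_j\log(eN).\tag{3.3}$$

It remains to bound $M_t:=\sum_j\alpha_j$ at stage $t$. Fix the earlier stages and let $g(\tau):=\mathbb E_tG(\hat u)$. This expectation is multilinear in the probabilities $\tau\alpha_j$, so

$$g'(\tau)=\sum_j\alpha_j\,\mathbb E_td_j.\tag{3.4}$$

Since $\mathbb E_t\hat u=\tau u$, Jensen's inequality gives $g(1)\le G(u)$, while $g(1/2)\ge G(0)$. The average of (3.4) over $\tau$ is thus at most $2m$. By (3.2),

$$\mathbb EM_{t+1}\le\gamma+(1-\gamma)\mathbb EM_t+2m/\delta.$$

As $M_1=1$, we obtain $\mathbb EM_t\le1+2m/(\gamma\delta)$ for all $t$. Summing (3.3) completes the proof. □

Call $j$ *idle* at stage $t$ if

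$$P_t(d_j>\delta)\le\delta\quad\text{and}\quad P_t(j\text{ is read at stage }t)\le\delta.\tag{3.5}$$

Let $A_t$ be the set of idle indices, and let $S$ be the set of indices read in at least one stage.

**Lemma 3.3** *With probability at least $1-N^{-11}$, for every set $T$ and every lattice norm $X$,*

$$\|x_{T\setminus S}\|_X\le2\max_{t\le r}\|x_{T\cap A_t}\|_X.\tag{3.6}$$

**Proof:** Fix $j$. Let $I_t$ be the indicator of the event that, at stage $t$, either $d_j>\delta$ or $j$ is read, and let $p_t:=\mathbb E_tI_t$. Successive conditioning gives $\mathbb E\exp\big(\sum_t((1-1/e)p_t-I_t)\big)\le1$. Hence

$$P\Big(\sum_tp_t\ge\frac{\delta r}2,\ \sum_tI_t\le\frac{\delta r}4\Big)\le e^{-\delta r/16}\le N^{-12}.$$

Exclude these events for all $j$.

Suppose that $j\notin S$ is idle in fewer than $r/2$ stages. Then $\sum_tp_t\ge\delta r/2$, so $d_j>\delta$ in at least $\delta r/4-1\ge\delta r/8$ of the first $r-1$ stages. Since $j$ is never read, $\alpha_j<1$ at every stage. Thus (3.2) multiplies $\alpha_j$ by at least $1-\gamma$ each time, and by at least $2(1-\gamma)$ when $d_j>\delta$. Using $1-\gamma\ge2^{-2\gamma}$, we find that at stage $r$

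$$\alpha_j\ge N^{-1}2^{-2\gamma r+\delta r/8}=N^{-1}2^{\delta r/16}>1,$$

a contradiction. Therefore $|x_{T\setminus S}|\le\frac2r\sum_t|x_{T\cap A_t}|$, which gives (3.6). □

Several ingredients of this section have precedents. Random thresholds come from precision sampling [1]. Testing an item against a random sample in order to reweight it goes back to Clarkson [7], and was used for leverage scores in [9]. Identity (3.4) underlies Owen's formula for the Shapley value [23].

## 4 Instance optimality in probability

We first assume that a bound on the norm of $x$ is known.

**Lemma 4.1** *Let $X$ be a lattice norm with $D(X)=1$, and let $s>0$, $0<\eta\le1$. There is a procedure with $r$ queries such that, if $\|x\|_X\le s$, its expected price is at most $C\eta^{-2}k\log^2N$ and, with probability at least $1-N^{-11}$,*

$$\|x_{T\setminus S}\|_X\le\eta s\quad\text{whenever }\#T\le k.$$

**Proof:** We may take $s=1$. Run the procedure of §3, without step (iii), with $G(v):=m\|\sqrt v\|_X^2$ and $m:=k/\eta^2$. Lemma 3.2 bounds the price. By Lemma 3.3 it suffices to show that $\|x_A\|_X\le\eta/2$ whenever $A\subset A_t$ and $\#A\le k$.

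Let $J:=\{j\in A\cap R:d_j\le\delta\}$ and $w:=\sum_{j\in J}|x_j|e_j/\alpha_j$. Superadditivity and (2.1) give

$$m\|w\|_X^2\le G\Big(\hat u+\sum_{j\in J}\frac{\hat u_j}{\alpha_j}e_j\Big)-G(\hat u)\le\sum_{j\in J}\frac{d_j}{\alpha_j}\le\delta\sum_{j\in A\cap R}\frac1{\alpha_j}.$$

Thus $\mathbb E_t\|w\|_X^2\le\delta k/m=\delta\eta^2$. Since $d_j$ is independent of the event $\{j\in R\}$, (3.5) gives $\mathbb E_tw\ge\frac12(1-\delta)|x_A|$. By convexity,

$$\|x_A\|_X\le\frac{2\sqrt\delta}{1-\delta}\,\eta\le\frac\eta2.\qquad\square$$

A crude bound to start from is supplied by the $\ell_2$ theory.

**Lemma 4.2** *Let $X$ be a lattice norm. With $Ck\log N$ measurements one can read a set $S_0$ and compute a number $s_0$ such that, with probability at least $0.98$,*

$$\|x_{S_0^c}\|_X\le s_0\le2400N\sigma_k(x)_X.\tag{4.1}$$

**Proof:** Rescale the coordinates so that $\|e_j\|_X=1$. Then $N^{-1/2}\|v\|_{\ell_2}\le\|v\|_X\le N^{1/2}\|v\|_{\ell_2}$.

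By [8, Theorem 6.3 and Corollary 6.4], $Ck\log N$ Gaussian measurements yield, with probability at least $0.99$, a $k$-sparse vector within $\ell_2$ distance $4\sigma_k(x)_{\ell_2}$ of $x$. Read its support $S_0$, so that $\|x_{S_0^c}\|_{\ell_2}\le4\sigma_k(x)_{\ell_2}$. Let $g$ be one further standard Gaussian measurement of $x_{S_0^c}$. With probability at least $0.99$,

$$\|x_{S_0^c}\|_{\ell_2}/200\le|g|\le3\|x_{S_0^c}\|_{\ell_2}.$$

Take $s_0:=200\sqrt N|g|$. □

**Theorem 4.3** *Let $X$ be any lattice norm on $\mathbb R^N$. There is an adaptive scheme with*

$$n\le CD(X)^2\varepsilon^{-2}k\log^4N$$

*measurements which returns $x^*=x_S$ for a set $S$ and satisfies, for each $x$ with probability at least $2/3$,*

$$\|x-x^*\|_X\le(1+\varepsilon)\sigma_k(x)_X.$$

**Proof:** Let $X_0$ be as in Lemma 2.1. Put $\sigma:=\sigma_k(x)_{X_0}\le D(X)\sigma_k(x)_X$ and $\eta:=\varepsilon/(4D(X))$. Apply Lemma 4.2 in $X_0$, and stop if $s_0=0$. Otherwise, for $i=0,\dots,I:=\lceil\log_2(600N)\rceil$, apply Lemma 4.1 in $X_0$ with $s=s_i:=2^{-i}s_0$ to the current *residual*, that is, to $x$ with all coordinates read so far set to zero.

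Assume (4.1), and for the moment assume that all queries are answered exactly. Let $i_*\le I$ be the first index with $s_{i_*}\le4\sigma$. If $i<i_*$ and the residual has $X_0$ norm at most $s_i$, a successful run leaves a residual of norm at most

$$\sigma+\eta s_i\le s_i/2=s_{i+1}.$$

Hence, except with probability $(I+1)N^{-11}<0.01$, runs $0,\dots,i_*$ all satisfy both the hypothesis and the conclusion of Lemma 4.1. Let $T$ be a set of $k$ indices realizing $\sigma_k(x)_X$. After run $i_*$, the set $S$ of all coordinates read satisfies

$$\|x-x_S\|_X\le\sigma_k(x)_X+\|x_{T\setminus S}\|_{X_0}\le\sigma_k(x)_X+4\eta\sigma\le(1+\varepsilon)\sigma_k(x)_X.$$

Reading more coordinates can only decrease this error.

The runs whose hypothesis holds have expected total price at most $C\eta^{-2}k\log^3N$. By Markov's inequality, their price is at most ten times this bound with probability at least $0.9$. There are at most $Q=(I+1)r$ queries in all. Implement each by Lemma 3.1 with $\beta=1/(100Q)$, and halt when a budget of $C'\eta^{-2}k\log^4N$ measurements is exhausted. For $C'$ large enough, run $i_*$ is completed within the budget on the events above. The total probability of failure is at most $0.02+0.01+0.1+0.01<1/3$. □

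**Remark 4.4** *Repeating the scheme $\nu$ times and taking the union of the sets $S$ reduces the probability of failure to $3^{-\nu}$. The same applies to Theorem 5.3 below.*

## 5 Mixed-norm instance optimality

We now measure the error in a second lattice norm $X$, with no restriction on $D(X)$. Lemma 4.1 is no longer enough, because $k$ coordinates that are negligible in $Y$ can be large in $X$. All we know is that no single vector of $U(Y)$ needs more than $k$ terms to be approximated well in $X$. We use this by building into $G$ a competition between auxiliary vectors, which are rewarded for needing many terms and penalized for their $Y$ norm.

Until the end of Lemma 5.1, assume that

$$D(Y)=1,\qquad\sigma_k(U(Y))_X\le1,\qquad\|e_j\|_X=1\ \text{for all }j,\qquad\|x\|_Y\le1.\tag{5.1}$$

Define

$$V(y):=\min\{\#T:\|y_{T^c}\|_X\le4\},\qquad\bar V:=\min\{V,2k\}.$$

The following properties are immediate.

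(a) $V(y)\le k$ if $\|y\|_Y\le4$.

(b) $V(y+z)\ge V(y)+V(z)$ if $y$ and $z$ have disjoint supports.

(c) If $z$ is supported in $A$ and $A'\subset A$, then $V(z)-\#(A\setminus A')\le V(z_{A'})\le\#A'$.

Let $\Gamma:=\{0,1/N,2/N,\dots,5\}$. A *hypothesis* is a pair $h=(\Lambda,y)$, where $\Lambda\subset\{1,\dots,N\}$ and $y\in\Gamma^N$ vanishes outside $\Lambda$. For a parameter $B\ge1$, put

$$L:=2\log(6N^2),\qquad\lambda:=4(B^2+L+1),\qquad m:=2\lambda k+1,$$

and define

$$H_h(v):=m\|\sqrt{v_{\Lambda^c}}+y\|_Y^2+L\,\#\Lambda-\lambda\bar V(y),\qquad G(v):=-\log\sum_he^{-H_h(v)}.\tag{5.2}$$

Each $H_h$ is continuous, concave and nondecreasing, and hence so is $G$. Since $\#\Gamma\le6N$,

$$\sum_he^{-L\#\Lambda/2}\le(1+1/N)^N\le e.\tag{5.3}$$

It follows that $G(0)\ge-2\lambda k-1=-m$. The hypothesis $(\emptyset,0)$ gives $G(u)\le m$.

Run the procedure of §3 with this $G$. In step (iii), draw $h=(\Lambda,y)$ with probability

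$$P_t(h\mid R)=\exp\big(G(\hat u)-H_h(\hat u)\big)\tag{5.4}$$

and read $\Lambda$.

Write $\operatorname{Ent}$ for Shannon entropy under $P_t$. We use the Gibbs inequality: if $h$ is a random element of a finite set and $f$ is a function on that set, then $\mathbb Ef(h)-\operatorname{Ent}(h)\ge-\log\sum e^{-f}$, with equality when the law of $h$ is proportional to $e^{-f}$. In particular,

$$\mathbb E_tH_h(\hat u)-\operatorname{Ent}(h\mid R)=\mathbb E_tG(\hat u)\le G(u)\le m.\tag{5.5}$$

By (5.3) we also have $\operatorname{Ent}(h\mid R)\le\frac L2\mathbb E_t\#\Lambda+1$. Substituting this in (5.5) gives $m\,\mathbb E_t\|y\|_Y^2+\frac L2\mathbb E_t\#\Lambda\le2m$. Therefore

$$\mathbb E_t\#\Lambda\le m,\qquad P_t(\|y\|_Y>4)\le1/8.\tag{5.6}$$

The main step is the next lemma. If its conclusion failed, we could add the idle coordinates to $y$ and improve on the law (5.4), which is optimal.

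**Lemma 5.1** *Let $A\subset A_t$ with $\#A\le k$, and let $z\in\Gamma^N$ satisfy $z\le B|x_A|/11$. Then $V(z)\le\#A/2$.*

**Proof:** Put $W:=R\setminus A$.

*Step 1: conditioning on $(W,h)$ does not greatly reduce most sampling rates in $A$.* For $j\in A$ let

$$d_j^h:=H_h\Big(\hat u^j+\frac{u_j}{\alpha_j}e_j\Big)-H_h(\hat u^j)\ge0,\qquad\Omega_j:=\{j\notin\Lambda,\ d_j^h\le1\}.$$

Both depend only on $h$ and $R\setminus\{j\}$. For a set $R'$ not containing $j$, (5.4) and the monotonicity of $G$ give

$$P_t(R=R'\cup\{j\},\,h)\ge\tau\alpha_je^{-d_j^h}P_t(R=R',\,h).$$

Sum over those $R'$ with $R'\setminus A=W$ for which $\Omega_j$ holds. We obtain

$$P_t(\Omega_j,\ j\in R\mid W,h)\ge\frac{\alpha_j}{2e}\,P_t(\Omega_j,\ j\notin R\mid W,h).\tag{5.7}$$

When $j\notin R$, (5.4) also gives $\mathbb E_t(e^{-d_j^h}\mid R)=e^{-d_j}$, whence

$$P_t(d_j^h>1\mid R)\le\frac{1-e^{-d_j}}{1-e^{-1}}\le2d_j.$$

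Since $j$ is idle, the event $\Omega_j\cap\{j\notin R\}$ fails with probability at most

$$P_t(j\in R\cup\Lambda)+P_t(d_j>\delta)+2\delta\le4\delta.$$

Define

$$A':=\{j\in A:\ P_t(\Omega_j,\ j\notin R\mid W,h)\ge1/2\}.$$

This set is a function of $(W,h)$ and is disjoint from $\Lambda$. By Markov's inequality and (5.7),

$$\mathbb E_t\#(A\setminus A')\le8\delta\,\#A=\#A/8,\qquad P_t(\Omega_j,\ j\in R\mid W,h)\ge\alpha_j/11\quad(j\in A').\tag{5.8}$$

*Step 2: adding $z_{A'}$ costs little in $Y$.* Let $J$ be the set of $j\in A\cap R$ for which $\Omega_j$ holds, and put

$$w:=\sqrt{\hat u_{W\setminus\Lambda}}+y+B\sum_{j\in J}\frac{|x_j|}{\alpha_j}e_j.$$

The three terms have disjoint supports. Apply (2.1) to $f(v)=m\|\sqrt v\|_Y^2$ at $v=\hat u_{\Lambda^c}+y^2$, with $c_j=B^2/\alpha_j$ on $J$ and $c_j=0$ elsewhere. We have $w^2\le v+\sum_jc_jv_je_j$, and $f(v)-f(v-v_je_j)=d_j^h\le1$ for $j\in J$. Thus

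$$m\|w\|_Y^2\le m\|\sqrt{\hat u_{\Lambda^c}}+y\|_Y^2+B^2\sum_{j\in A\cap R}\frac1{\alpha_j}.$$

By (5.8), $\mathbb E_t(w\mid W,h)\ge\sqrt{\hat u_{W\setminus\Lambda}}+y+z_{A'}$. Jensen's inequality now yields

$$m\,\mathbb E_t\|\sqrt{\hat u_{W\setminus\Lambda}}+y+z_{A'}\|_Y^2\le m\,\mathbb E_t\|\sqrt{\hat u_{\Lambda^c}}+y\|_Y^2+B^2\#A.\tag{5.9}$$

*Step 3: comparison with a competing hypothesis.* Let

$$h':=(\Lambda\cup A,\ y+z_{A'}),\qquad\kappa:=\mathbb E_t\big(\bar V(y+z_{A'})-\bar V(y)\big).$$

Since $\hat u_{(\Lambda\cup A)^c}=\hat u_{W\setminus\Lambda}$, (5.9) gives

$$\mathbb E_tH_{h'}(\hat u)\le\mathbb E_tH_h(\hat u)+(B^2+L)\#A-\lambda\kappa.\tag{5.10}$$

For a hypothesis whose set contains $A$, the value of $H$ at $\hat u$ depends on $R$ only through $W$. Apply the Gibbs inequality, conditionally on $W$, on this family of hypotheses. Its sum is part of the sum defining $G(\hat u)$, so

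$$\mathbb E_tH_{h'}(\hat u)-\operatorname{Ent}(h'\mid W)\ge\mathbb E_tG(\hat u)=\mathbb E_tH_h(\hat u)-\operatorname{Ent}(h\mid R).$$

One can recover $h$ from $h'$ and $\Lambda\cap A$. Hence

$$\operatorname{Ent}(h\mid R)\le\operatorname{Ent}(h\mid W)\le\operatorname{Ent}(h'\mid W)+\#A,$$

and so $\mathbb E_tH_{h'}(\hat u)\ge\mathbb E_tH_h(\hat u)-\#A$. With (5.10) and the choice of $\lambda$, this proves $\kappa\le\#A/4$.

On the other hand, $\bar V(y+z_{A'})-\bar V(y)$ is always nonnegative. When $\|y\|_Y\le4$, properties (a)–(c) show that it is at least $V(z)-\#(A\setminus A')$; the cap $2k$ causes no loss because $V(y)+V(z_{A'})\le2k$. Since $V(z)\le\#A$, (5.6) and (5.8) give

$$\kappa\ge V(z)-\#A/8-\#A/8.$$

The two bounds on $\kappa$ prove the lemma. □

We can now extend Lemma 4.1 to two norms.

**Lemma 5.2** *Let $X,Y$ be lattice norms with $D(Y)=1$ and $\sigma_k(U(Y))_X\le\omega$, and let $s>0$, $0<\eta\le1$. There is a procedure with $2r$ queries such that, if $\|x\|_Y\le s$, its expected price is at most $C\eta^{-2}k\log^4N$ and, with probability at least $1-N^{-11}$,*

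$$\|x_{T\setminus S}\|_X\le\eta\omega s\quad\text{whenever }\#T\le k.$$

**Proof:** Rescaling $x$, the norm $X$ and the coordinates, we may assume $s=\omega=1$ and (5.1). Use the procedure above with $B:=110\eta^{-1}\log_2(2k)$. Then $m\le C\eta^{-2}k\log^2N$ and $G(u)-G(0)\le2m$. The price is bounded by Lemma 3.2 and (5.6).

Let $A\subset A_t$ with $\#A\le k$, and let $z$ be the largest vector of $\Gamma^N$ below $B|x_A|/11$. Lemma 5.1 applies to each subset of $A$ and the corresponding restriction of $z$. For singletons it gives $z_j\le4$. Thus the upper limit of $\Gamma$ is not reached, and $\|B|x_A|/11-z\|_X\le\#A/N\le1$.

For a general subset, the lemma lets us remove at least half of its indices, on which $z$ has $X$ norm at most 4. After at most $\log_2(2k)$ removals nothing is left of $A$. Hence $\|z\|_X\le4\log_2(2k)$, and

$$\|x_A\|_X\le55\log_2(2k)/B=\eta/2.$$

Lemma 3.3 completes the proof. □

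**Theorem 5.3** *Let $X$ and $Y$ be any lattice norms on $\mathbb R^N$. There is an adaptive scheme with*

$$n\le CD(Y)^2\varepsilon^{-2}k\log^6N$$

*measurements which returns $x^*=x_S$ for a set $S$ and satisfies (1.4), for each $x$ with probability at least $2/3$.*

**Proof:** Let $Y_0$ be the renorming of Lemma 2.1 and put $\omega:=\sigma_k(U(Y))_X$, so that $\sigma_k(U(Y_0))_X\le\omega$. Follow the proof of Theorem 4.3 in the norm $Y_0$, with $\eta:=\varepsilon/(8D(Y))$. At each scale $s_i$, apply Lemma 5.2 to the residual before applying Lemma 4.1.

At the scale $i_*$, the residual has $Y_0$ norm at most $s_{i_*}\le4D(Y)\sigma_k(x)_Y$. Choose $k$ indices realizing $\sigma_k(x)_Y$, and then $k$ more giving a best approximation in $X$ of what remains. Their union $T$ satisfies $\|x_{T^c}\|_X\le\omega\sigma_k(x)_Y$. Applying Lemma 5.2 to the two parts of $T$, we get

$$\|x-x_S\|_X\le\omega\sigma_k(x)_Y+2\eta\omega s_{i_*}\le(1+\varepsilon)\omega\sigma_k(x)_Y.$$

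The runs whose hypothesis holds have expected total price at most $C\eta^{-2}k\log^5N$. We impose a budget and implement the queries as before. The probability of failure increases by at most $N^{-11}$. □

Combining Theorems 2.3, 4.3 and 5.3, with $\varepsilon=1$, gives the comparison over classes.

**Corollary 5.4** *Let $X$ be a lattice norm and $K$ a solid set. Suppose that either $D(X)\le D$, or $K=U(Y)$ for a lattice norm with $D(Y)\le D$. Then, whenever $n\ge CD^2k\log^6N$,*

$$10^{-4}\,\sigma_{2n}(K)_X\le E_n^{\rm ad}(K)_X\le2\,\sigma_k(K)_X.$$

Exponential weights with a sparsity penalty, and their analysis by the Gibbs inequality, are familiar in statistics; see [10]. Their role here is to ensure (5.8), which an exact minimizer of $H_h(\hat u)$ need not satisfy.

## 6 The case of fixed measurements

We return to the setting of [8, §6], in which a random matrix is drawn in advance. Here Theorem 4.3 fails even for a mixed norm with two levels. View $x\in\mathbb R^N$, $N=k^3$, as an array with $k^2$ rows of length $k$, and let

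$$\|x\|_X^2:=\sum_{i=1}^{k^2}\Big(\sum_{l=1}^k|x_{il}|\Big)^2.\tag{6.1}$$

This norm has $D(X)=1$.

**Theorem 6.1** *If a scheme with $n$ fixed measurements is instance optimal in probability of order $k$ for the norm (6.1), with constant $C_0\ge1$, then $n\ge ck^2/C_0^2$.*

**Proof:** We may assume that $p:=100n\le k^2$. Choose a row $i_*$ uniformly among the first $p$. In each of the other $p-1$ rows among these, choose one position uniformly and independently, and let $W$ be the set of chosen positions. Let $x$ have independent standard Gaussian entries on $W$ and on row $i_*$, and zeros elsewhere. With probability at least $0.9$,

$$\sigma_k(x)_X^2\le\|x_W\|_{\ell_2}^2\le10p.\tag{6.2}$$

Fix the seed, and hence the measurement matrix $\Phi$. For a position $j$ in row $i_*$, let $\pi_j$ be the $j$-th diagonal entry of the orthogonal projection onto the row space of the column submatrix $\Phi_{W\cup\{j\}}$. Given $i_*$, $W$, $\Phi x$ and the other entries of row $i_*$, the variance of $x_j$ is $1-\pi_j$. Given only $i_*$, $W$ and $\Phi x$, it is therefore Gaussian with variance at least $1-\pi_j$.

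Now let $j$ be uniform in row $i_*$. Conditionally on the set $W\cup\{j\}$, the position $j$ is uniform among its $p$ elements. The projection has trace at most $n$, so $\mathbb E\pi_j\le n/p=1/100$. Consequently

$$P(|x_j-x_j^*|\le1/100)\le P(\pi_j>1/2)+\frac1{50\sqrt\pi}\le\frac1{25}.$$

By Markov's inequality, with probability at least $23/25$, at least half the entries of row $i_*$ have error above $1/100$, and then $\|x-x^*\|_X\ge k/200$. This event, (6.2) and (1.2) hold simultaneously with positive probability. Hence $k/200\le C_0\sqrt{1000n}$. □

The exponent 2 is the worst possible.

**Theorem 6.2** *For every lattice norm $X$, there is a scheme with $CD(X)^2\varepsilon^{-2}k^2\log N$ fixed measurements that is instance optimal in probability of order $k$ with constant $1+\varepsilon$.*

**Proof:** Normalize $\|e_j\|_X=1$, so that $\|v\|_{\ell_2}\le D(X)\|v\|_X$. Let $T$ realize $\sigma_k(x)_X$, and put $\zeta:=\varepsilon\sigma_k(x)_X/k$. Hash $x$ with random signs into $b:=\lceil12D(X)^2k^2/\varepsilon^2\rceil$ buckets. The sum in the bucket of $j$, multiplied by the sign of $j$, is an estimate of $x_j$ with symmetric error. A collision with $T\setminus\{j\}$ has probability at most $k/b\le1/12$. By Chebyshev's inequality, the contribution from $T^c$ exceeds $\zeta$ in modulus with probability at most $1/12$.

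Take $3\nu$ independent repetitions, with $\nu=\lceil C\log N\rceil$. Let $I_j$ be the interval from the $\nu$-th smallest to the $\nu$-th largest estimate of $x_j$. By Hoeffding's inequality, with probability at least $2/3$ we have $x_j\in I_j\subset[x_j-\zeta,x_j+\zeta]$ for all $j$. Let $x_j^*$ be the point of $I_j$ nearest to zero. Then $|x_j-x_j^*|\le\min\{|x_j|,\zeta\}$, so that

$$\|x-x^*\|_X\le\|x_{T^c}\|_X+k\zeta=(1+\varepsilon)\sigma_k(x)_X.\qquad\square$$

The measurements in Theorem 6.2 are those of [6]. Mixed norms such as (6.1) are known to be hard to sketch [16], and Heinrich's examples [14] also hide the signal in one row of an array. Theorem 6.1 shows that this obstruction affects instance optimality itself, for arbitrary fixed linear measurements.

## 7 The case of cotype larger than 2

We finally show that the factor $D(X)^2$ in Theorem 4.3 cannot be replaced by a smaller power. For $2<q<\infty$ we have $D(\ell_q^N)^2=N^{1-2/q}$. The following bound comes from the change of measure argument of [3].

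**Lemma 7.1** *Let $2<q<\infty$ and $N\ge4$. An adaptive scheme that is instance optimal in probability of order 1 in $\ell_q^N$, with constant $C_0\ge1$, needs $n\ge c_qN^{1-2/q}/C_0^2$ measurements, where $c_q>0$ depends only on $q$.*

**Proof:** We may assume that $n\le N$ and that the measurement vectors are orthonormal. Let $g$ be standard Gaussian. For a suitable $C_q$ and $a:=C_qN^{1/q}$, we have $P(\|g\|_{\ell_q}\le a)\ge0.9$. Put $\mu:=3(C_0+1)a$. On the input $g+\mu e_j$, the largest entry of $x^*$ is at position $j$ with probability at least $1/2$.

Let $P_j$ be the joint law of the seed and the answers on this input, and let $P_0$ be that law on the input $g$. The chain rule for relative entropy gives

$$\sum_j\operatorname{KL}(P_0\|P_j)=\frac{\mu^2}2\,\mathbb E_0\sum_{i\le n}\sum_j\langle\varphi_i,e_j\rangle^2=\frac{\mu^2n}2.$$

Averaging Pinsker's inequality over $j$, we get $1/2\le1/N+(\mu^2n/(4N))^{1/2}$. Hence $n\ge N/(4\mu^2)$. □

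Call a linearly independent system $\psi_1,\dots,\psi_N$ in a Banach space $Z$ *2-unconditional* if changing the signs of the coefficients changes $\|x\|_X:=\|\sum_jx_j\psi_j\|_Z$ by a factor of at most 2.

**Corollary 7.2** *For an infinite-dimensional Banach space $Z$, the following are equivalent.*

*(i) $Z$ has cotype $q$ for every $q>2$.*

*(ii) For every $a>0$ there is $C_a$ such that every 2-unconditional system of $N$ vectors in $Z$ admits, for every $k$, an adaptive scheme with at most $C_akN^a$ measurements that is instance optimal in probability of order $k$ with constant $C_a$.*

**Proof:** Assume (i) and fix $q>2$. The lattice norm $\|x\|_{X'}:=\max_{\|t\|_\infty\le1}\|tx\|_X$ lies between $\|x\|_X$ and $2\|x\|_X$. By Maurey's theorem, every operator from $\ell_\infty^N$ to $Z$ has $q$-summing norm at most $M=M(Z,q)$ times its norm [11, Chapter 11]. Pietsch's domination theorem [11, Chapter 2] then gives, for each $x$, a probability measure $\mu$ on $\{1,\dots,N\}$ with

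$$\|tx\|_X\le M\|x\|_{X'}\|t\|_{L_q(\mu)}\quad\text{for all }t.$$

If $\mu'$ is the average of $\mu$ and the uniform measure, then $\|t\|_{L_q(\mu)}\le\sqrt2N^{1/2-1/q}\|t\|_{L_2(\mu')}$. Apply this with $x=(\sum_i|x^i|^2)^{1/2}$ and $x^i=t^ix$, where $\sum_i|t^i|^2\le1$, and sum the squares. We find $D(X')\le2\sqrt2MN^{1/2-1/q}$. Taking $q$ close to 2, Theorem 4.3 gives (ii).

If (i) fails, the Maurey–Pisier theorem [21] provides a finite $q>2$ such that $Z$ contains 2-isomorphic copies of $\ell_q^N$ for all $N$. Lemma 7.1 then rules out (ii) for $a<1-2/q$. □
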